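# The Complexity of Ideal Tailoring in Graphs of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcucci's mixed-integer formulation of a problem over a Graph of Convex Sets (GCS) is strengthened by turning linear inequalities that hold around a vertex into convex constraints. We call the use of all such inequalities *ideal tailoring*. We ask whether its bound can be reached efficiently, given a solver for the underlying graph problem, and find that the answer depends on the convex sets. Computing the ideal bound is NP-hard already for an assignment problem with one Euclidean ball. Nonetheless, for second-order-cone representable sets, a valid bound that is at least as strong can be computed in polynomial time, up to any tolerance on the sets. For the set of $n\times n$ positive semidefinite matrices of unit trace, the same task requires $2^{\Omega(n)}$ calls to the solver, on a graph of size polynomial in $n$. This follows from a general theorem that determines the number of calls, up to polynomial factors, for every compact convex set in problems without edge constraints.

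**Keywords:** Graphs of convex sets · Mixed-integer convex optimization · Oracle complexity · Tensor products of cones

## 1 Introduction

In a Graph of Convex Sets (GCS), choosing a subgraph also activates a convex program. Each selected vertex contributes a point in a convex set, and each selected edge contributes a cost and a constraint on two such points. Marcucci [1] converts an integer linear formulation of any graph problem into a mixed-integer convex formulation of its GCS version. The strength of this formulation comes from a tailoring step, which multiplies the convex constraint of a vertex by linear inequalities in the binary variables of that vertex and its edges.

In [1, Section 5.2], he describes the ideal form of this step, which uses every valid inequality of this kind. He sets it aside because listing these inequalities requires a projection. His Algorithm 1 uses only the inequalities that appear in the given formulation, and this can lose much even when that formulation is perfect (Example 1).

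However, a projection need not be listed to be used. If the graph problem is efficiently solvable, the ellipsoid method can separate over any of its projections [3]. This suggests the following question:

$$
\begin{gathered}
\textit{Given a solver for the graph problem, can we efficiently compute a lower bound}\\
\textit{for the GCS problem that is at least as good as that of ideal tailoring?}
\end{gathered}\tag{1}
$$

Our first contribution is a positive answer for second-order-cone representable sets, which include all the sets in the experiments of [1]. The words "at least as good" matter here. The ideal bound itself is NP-hard to compute (Theorem 1), while a stronger bound is tractable (Theorem 2 and Corollary 1).

Our second and main contribution is a negative answer for semidefinite sets. With a single semidefinite constraint of order $n$, every algorithm needs $2^{\Omega(n)}$ calls to the solver (Theorem 4). Up to a logarithm in the exponent, this is the cost of solving the GCS problem by brute force. The number of calls remains superpolynomial if we only compete with the ideal bound for the set dilated by a factor $o(n/\log^2 n)$, whereas the factor $n$ is attainable in polynomial time (Theorem 5).

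Our third contribution explains this difference. We associate a geometric quantity with every compact convex set, and prove that it is polynomially equivalent to the number of calls needed (Theorem 3).

The lower bounds are unconditional and cover randomized algorithms with unlimited running time. They do assume that the graph problem is accessed only through its solver.

### 1.1 Related works

#### 1.1.1 Products of constraints

Tailoring originates in [2] and belongs to the family of methods of Sherali and Adams [4] and Lovász and Schrijver [5]. At one vertex, ideal tailoring describes the maximal tensor product of two cones, and the convex hull of the true solutions is their minimal tensor product. For proper cones, these coincide only if one factor is simplicial [6]. Question (1) thus asks for something tractable between the two products.

Lovász and Schrijver handle the case in which one factor has a separation oracle and the other has few facets. Theorem 2 applies their argument after a lifting, a device also used to strengthen cutting planes [7], and Corollary 1 combines it with the approximation of Ben-Tal and Nemirovski [8]. Products of two explicit conic constraints are studied in [10, 11]. Theorem 1 is in the spirit of the hardness results for containment problems [12].

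#### 1.1.2 Extension complexity

Some efficiently solvable problems have no small linear or semidefinite formulation; see [13] for recent explicit examples. This is one reason to state (1) in terms of a solver.

The semidefinite cone is known to have no small linear approximation [14, 15]. That excludes the method of Theorem 2, but no other method, while our lower bounds apply to all algorithms. Our geometric quantity is a low-rank variant of the rectangle bounds in [16, 17]. The computation behind Theorem 5 follows Fawzi's use of hypercontractivity [15], and Lemma 2 adapts an argument of Chakrabarti and Regev [18].

#### 1.1.3 Oracle complexity

Hiding a point from an oracle is the standard way to show that norm maximization is hard [19]. This alone cannot answer (1), since it also works for Euclidean balls, for which the answer is positive. We hide a point in one instance and a family of valid inequalities in another. The converse algorithm uses barycentric spanners [20] and an elimination argument similar to Yannakakis' protocol for cliques and stable sets [21].

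### 1.2 Outline

Section 2 defines the ideal bound, and Section 3 proves its hardness. Section 4 treats polyhedral and second-order-cone sets. Section 5 contains the characterization, which Section 6 applies to semidefinite sets. Section 7 lists open questions.

## 2 Problem statement

Let $G=(\mathcal V,\mathcal E)$ be a graph with a nonempty family of admissible subgraphs. As in [1, Section 4], the vertex sets $\mathcal X_v$ and edge sets $\mathcal X_e$ are compact and convex, and the costs are linear. We also assume that the sets are nonempty. The GCS problem asks for an admissible subgraph $(\mathcal W,\mathcal F)$ and points $x_v\in\mathcal X_v$ that minimize

$$
\sum_{v\in\mathcal W}c_v^\top x_v+\sum_{e=[v,w]\in\mathcal F}c_e^\top(x_v,x_w),
$$

subject to $(x_v,x_w)\in\mathcal X_e$ for all $e=[v,w]\in\mathcal F$. We denote its optimal value by $\beta_{\rm opt}$. We say that there are *no edge constraints* if $\mathcal X_e=\mathcal X_v\times\mathcal X_w$ for every edge.

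Let $\mathcal Y\subset\mathbb R^{\mathcal V\cup\mathcal E}$ be the convex hull of the incidence vectors of the admissible subgraphs, and let $\delta_v$ be the set of edges at $v$. The *local cone* $\mathcal K_v$ is generated by the vectors $(y_v,(y_e)_{e\in\delta_v})$ with $y\in\mathcal Y$. Its dual $\mathcal K_v^*$ consists of the valid linear inequalities around $v$. The homogenization of a set $\mathcal X$ is the cone $\tilde{\mathcal X}=\{(tx,t):x\in\mathcal X,\ t\ge0\}$.

The formulation in [1] has variables $z_v$ and $z_v^e$ that stand for the products $y_vx_v$ and $y_ex_v$. Let $Z_v$ be the matrix with rows $(z_v,y_v)$ and $(z_v^e,y_e)$ for $e\in\delta_v$. Ideal tailoring gives the convex relaxation

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v\in\mathcal V}c_v^\top z_v+\sum_{e=[v,w]\in\mathcal E}c_e^\top(z_v^e,z_w^e)\\
\text{subject to}\quad&y\in\mathcal Y,\\
&Z_v^\top\theta\in\tilde{\mathcal X}_v,&&v\in\mathcal V,\ \theta\in\mathcal K_v^*,\\
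&(z_v^e,z_w^e,y_e)\in\tilde{\mathcal X}_e,&&e=[v,w]\in\mathcal E.
\end{aligned}\tag{2}
$$

Its optimal value is the *ideal bound* $\beta_{\rm id}\le\beta_{\rm opt}$. It suffices to impose the second constraint for the generators of $\mathcal K_v^*$.

A *solver* receives vertex and edge weights and returns an admissible subgraph of minimum weight. For definiteness, ties are broken lexicographically. Our goal is to use the solver to compute any number $\beta$ with

$$
\beta_{\rm id}\le\beta\le\beta_{\rm opt},\tag{3}
$$

possibly with a tolerance in the first inequality.

**Example 1 (Capacitated assignment).** There are $m$ pairs of clients, and each client must be assigned to one facility. Each pair has a private facility of capacity one. Every client can also use a spare facility of capacity one, or a hub $v$ of unlimited capacity. All vertices are always selected. The usual linear formulation of this problem is totally unimodular, and hence describes $\mathcal Y$.

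Let $y_i$ and $y_i'$ be the variables of the edges between pair $i$ and the hub. The demand of pair $i$ that the spare facility must serve is $\max\{0,1-y_i-y_i'\}$. The projection of $\mathcal Y$ onto the hub edges is therefore described by $0\le y_i,y_i'\le1$ and

$$
\sum_{i\in I}(1-y_i-y_i')\le1,\qquad I\subseteq\{1,\dots,m\}.\tag{4}
$$

Let $\mathcal X_v=[0,1]$, let all other vertex sets be $\{1\}$, and impose no edge constraints. The hub costs $-mx_v$, each hub edge costs $x_v$, and everything else is free. Inequality (4) with $I=\{1,\dots,m\}$ gives $\beta_{\rm id}=\beta_{\rm opt}=-1$.

Algorithm 1 of [1] sees only the variable bounds at the hub. It accepts $y_i=y_i'=z_v=1/2$ with all $z_v^e=0$, so its bound is at most $-m/2$.

## 3 Hardness of the ideal bound

The obvious way to meet (3) is to solve problem (2). This fails even for the graph problem just described.

**Theorem 1 (Hardness).** *Consider the graph problem of Example 1 with arbitrary linear costs, where the hub set is a Euclidean unit ball of variable dimension. Unless $\mathrm P=\mathrm{NP}$, the value $\beta_{\rm id}$ cannot be computed within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

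*Proof.* Let $\mathcal R$ be the projection of the feasible set of (2) onto the hub variables $z_v$, $z_v^e$, and $y_e$. Since the other vertex sets are points, $\mathcal R$ is described by the constraints generated from the variable bounds and (4). It has polynomially bounded diameter. It also contains a ball of radius $\Omega(1/m)$ around the point with $y_e=1/2$ and $z_v=z_v^e=0$.

Every linear function on $\mathcal R$ is the objective of some GCS. For a convex body with known inner and outer balls, approximate membership reduces in polynomial time to approximating the minima of linear functions [3, Section 4.4]. It thus suffices to show that approximate membership in $\mathcal R$ is NP-hard.

Take a graph on $\{1,\dots,m\}$, and let $b_i$ be row $i$ of its signed vertex-edge incidence matrix. Then $\|\sum_{i\in I}b_i\|_2^2$ is the size of the cut defined by $I$. For $r>0$, consider the point with $y_e=1/2$, $z_v=0$, and $z_v^e=rb_i/2$ on both hub edges of pair $i$. The constraints generated from (4) read

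$$
r\Big\|\sum_{i\in I}b_i\Big\|_2\le1,\qquad I\subseteq\{1,\dots,m\},
$$

and those generated from the variable bounds are the cases $|I|=1$. The point lies in $\mathcal R$ exactly when $1/r^2$ is at least the maximum cut size. Because of the inner ball, bisection with approximate membership tests recovers this integer. ∎

## 4 Polyhedral and second-order-cone sets

Instead of multiplying each vertex set by the inequalities of the local cone, we now multiply the local cone by the inequalities of the vertex set. Auxiliary variables take part in this multiplication, which is why the result can be stronger than (2).

**Theorem 2 (Polytopes with auxiliary variables).** *Suppose that every vertex and edge set is given as the projection of a rational polyhedron. Then a number $\beta$ satisfying (3) can be computed in polynomial time, with polynomially many calls to the solver.*

*Proof.* Write

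$$
\mathcal X_v=\{x:\text{there is } s \text{ with } a_i^\top(x,1)+b_i^\top s\ge0\text{ for all }i\}.
$$

Introduce a matrix variable $S_v$ with the same number of rows as $Z_v$. Replace the second constraint in (2) with

$$
Z_va_i+S_vb_i\in\mathcal K_v\qquad\text{for all }i,\tag{5}
$$

and let $\beta$ be the new optimal value.

Take a feasible solution of the GCS problem, and let $k=(y_v,(y_e)_{e\in\delta_v})$. If $v$ is selected, set $Z_v=k(x_v,1)^\top$ and $S_v=ks^\top$, where $s$ certifies that $x_v\in\mathcal X_v$. Otherwise set both matrices to zero. The vectors in (5) are then nonnegative multiples of $k$, so $\beta\le\beta_{\rm opt}$.

Next, take a feasible point of the new problem and $\theta\in\mathcal K_v^*$. Let $(z,t)=Z_v^\top\theta$ and $s=S_v^\top\theta$. Then $t\ge0$ because $y\in\mathcal Y$, and (5) gives $a_i^\top(z,t)+b_i^\top s\ge0$ for all $i$. If $t>0$, then $z/t\in\mathcal X_v$. If $t=0$, then $z$ is a recession direction of the bounded set $\mathcal X_v$, and hence zero. In both cases $(z,t)\in\tilde{\mathcal X}_v$, so $\beta\ge\beta_{\rm id}$.

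Finally, optimization and separation are polynomially equivalent for rational polyhedra whose generators have polynomial encoding length [3, Theorem 6.4.9]. One call to the solver minimizes a linear function over $\mathcal Y$ or $\mathcal K_v$, or finds an unbounded direction in $\mathcal K_v$. We can therefore separate over both sets. The homogenized edge constraints are explicit linear systems. Hence we can separate over the feasible set of the new problem, and solve it. ∎

Now let the sets be described by rational linear and second-order-cone constraints, with auxiliary variables allowed and with explicit bounds on all variables. Let $\beta_{\rm id}^\varepsilon$ be the ideal bound after each constraint $\|u\|_2\le t$ is loosened to $\|u\|_2\le(1+\varepsilon)t$. By compactness, $\beta_{\rm id}^\varepsilon\to\beta_{\rm id}$ as $\varepsilon\to0$.

**Corollary 1 (Second-order cones).** *For such sets, a number $\beta$ with $\beta_{\rm id}^\varepsilon\le\beta\le\beta_{\rm opt}$ can be computed with time and number of calls polynomial in the input size and $\log(1/\varepsilon)$.*

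*Proof.* Between a second-order cone and its loosened version lies the projection of a polyhedron whose description has size polynomial in the dimension and $\log(1/\varepsilon)$ [8]. The description can be taken rational [9]. Substitute it and apply Theorem 2, noting that enlarging the sets can only decrease $\beta_{\rm id}$ and $\beta_{\rm opt}$. ∎

The tolerance is not what circumvents Theorem 1. In those instances, dividing the hub variables $z_v$ and $z_v^e$ by $1+\varepsilon$ shows that $\beta_{\rm id}-\beta_{\rm id}^\varepsilon$ is at most $\varepsilon$ times the sum of the norms of the cost vectors.

## 5 Arbitrary convex sets

We now count only the calls to the solver. We first study problems with one nontrivial set, and return to general graphs in Section 5.5.

### 5.1 Star problems

A *star problem* over a compact convex set $\mathcal X\subset\mathbb R^n$ has a center with set $\mathcal X$, joined to $d$ leaves with set $\{1\}$, and no edge constraints. All vertices are selected, and the admissible edge sets form an unknown nonempty family $\mathcal S\subseteq\{0,1\}^d$. The cost is a known function

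$$
F(y,x)=c_0(x)+\sum_{e=1}^dy_ec_e(x),
$$

where $c_0,\dots,c_d$ are affine and have absolute value at most one on $\mathcal X$.

Let $Q_d(\mathcal X)$ be the least worst-case number of calls with which a randomized algorithm returns, for every such problem and with probability at least $2/3$, a number $\beta$ satisfying

$$
\beta_{\rm id}-1/d\le\beta\le\beta_{\rm opt}.\tag{6}
$$

Adding edges that are never selected shows that $Q_d$ is nondecreasing in $d$.

Let $\mathcal A$ be the set of affine functions that map $\mathcal X$ into $[0,1]$. Let $\mathcal C$ be the convex cone generated by the products $a(x)\ell(y)$, where $a\in\mathcal A$ and $\ell$ is affine and nonnegative on $\mathcal S$. For an affine function $\Delta$, write $\|\Delta\|=\max_{\mathcal X}|\Delta|$.

We will use two elementary facts. First, if $\mu(y)$ is affine and $|\mu|\le1$ on $\{0,1\}^d$, then

$$
\|\Delta\|+\Delta\mu=\tfrac12(\|\Delta\|+\Delta)(1+\mu)+\tfrac12(\|\Delta\|-\Delta)(1-\mu)\in\mathcal C.\tag{7}
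$$

Second, there are points $x^0,\dots,x^n\in\mathcal X$ such that

$$
\|\Delta\|\le\sum_{l=0}^n|\Delta(x^l)|\qquad\text{for every affine }\Delta.\tag{8}
$$

Indeed, take the vertices of a simplex in $\mathcal X$ of maximum volume within the affine hull of $\mathcal X$, repeating a vertex if needed. Every point of $\mathcal X$ has barycentric coordinates in $[-1,1]$ with respect to this simplex.

**Lemma 1 (Dual form of the ideal bound).** *If $F-t\in\mathcal C$, then $\beta_{\rm id}\ge t$. If $\beta_{\rm id}>t$, then $F-t\in\mathcal C$.*

*Proof.* The variables of (2) assign values to the monomials $x$, $y_e$, and $y_ex$. They thus define a linear functional $\Lambda$ on the biaffine functions, with $\Lambda(1)=1$. Feasibility means that $\Lambda\ge0$ on $\mathcal C$, and the objective is $\Lambda(F)$. This proves the first claim.

If $F-t\notin\mathcal C$, some nonzero functional $\Lambda$ is nonnegative on $\mathcal C$ and has $\Lambda(F-t)\le0$. By (7), $\Lambda(1)=0$ would force $\Lambda=0$. We may therefore normalize $\Lambda(1)=1$, which gives $\beta_{\rm id}\le t$. ∎

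### 5.2 The characterization

**Definition 1 (Obstruction).** Let $p$ be a positive integer and $0<\eta\le1$. A *$(p,\eta)$-obstruction* for $\mathcal X$ consists of two independent random pairs

$$
(x,k)\in\mathcal X\times[-1,1]^p,\qquad(a,\theta)\in\mathcal A\times[-1,1]^p,
$$

with the following properties.

1. If $A$ is an event determined by $(a,\theta)$, $B$ is an event determined by $(x,k)$, and both have probability at least $\eta$, then $\mathbb E[\theta\mid A]^\top\mathbb E[k\mid B]\ge0$.
2. For every value of $(x,k)$, we have $\mathbb E_{a,\theta}[a(x)\,\theta^\top k]\le-1/p$.

We let $h_p(\mathcal X)$ be the supremum of $1/\eta$ over all $(p,\eta)$-obstructions, or one if there are none.

One should think of $k$ as a subgraph and of $\theta$ as an inequality. The second property says that the two are in conflict, and that multiplying by the constraints of $\mathcal X$ exposes the conflict. The first says that the conflict is invisible on average, except on rare events. Padding with zeros shows that $h_p$ is nondecreasing in $p$.

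**Theorem 3 (Characterization).** *There is a polynomial $q=q(n,d)$ such that, for every nonempty compact convex set $\mathcal X\subset\mathbb R^n$ and every $d\ge1$,*

$$
h_d(\mathcal X)\le q\,\big(Q_q(\mathcal X)+1\big),\qquad Q_d(\mathcal X)\le q\,h_q(\mathcal X).
$$

The two inequalities are Propositions 1 and 2 below.

### 5.3 From an obstruction to a lower bound

We allow the ideal bound to be computed on a larger set, which will be useful in Section 6.

**Proposition 1 (Lower bound).** *Let $\mathcal X\subseteq\mathcal X'\subset\mathbb R^n$ be compact and convex. Suppose that $\mathcal X'$ has a $(p,\eta)$-obstruction whose point $x$ always lies in $\mathcal X$. Set*

$$
d=12p^3,\qquad N=\big(30p(p+1)(n+1)\big)^2.
$$

*Suppose that, for every star problem over $\mathcal X'$ with $d$ edges, an algorithm makes at most $Q$ calls and with probability at least $2/3$ returns $\beta$ such that*

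$$
\beta_{\rm id}(\mathcal X')-1/d\le\beta\le\beta_{\rm opt}(\mathcal X).
$$

*Then $(Q+1)(N+1)\eta\ge1/5$.*

*Proof.* We construct a fixed family $\mathcal S_0$ and two random modifications of it. The modifications require different outputs, but the solver rarely distinguishes either from $\mathcal S_0$. Throughout, $\mathcal A$, $\mathcal C$, and $\|\cdot\|$ refer to $\mathcal X'$.

*The fixed family.* Divide the edges into $p$ blocks of length $L=12p^2$. Define the affine map $\mu:[0,1]^d\to[-1,1]^p$ by letting $\mu_i(y)$ be the average of $2y_e-1$ over block $i$. For each $k\in[-1,1]^p$, rounding gives a binary vector $y(k)$ with $\|\mu(y(k))-k\|_\infty\le1/L$. Put $\delta=1/(4p)=3p/L$ and

$$
\ell_\theta(y)=\theta^\top\mu(y)+\delta,\qquad F(y,x)=\mathbb E_{a,\theta}[a(x)\ell_\theta(y)],
$$

$$
\mathcal S_0=\{y\in\{0,1\}^d:\ \mathbb P(\ell_\theta(y)<0)<\eta\}.
$$

We claim that

$$
\mathbb E[y(k)\mid B]\in\operatorname{conv}\mathcal S_0\qquad\text{whenever }\mathbb P(B)\ge\eta.\tag{9}
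$$

Let $\bar y$ be this conditional mean. Restricting each block sum to lie between the floor and the ceiling of its value at $\bar y$ defines an integral polytope in $[0,1]^d$. Hence $\bar y$ is a convex combination of binary vectors $y'$ with

$$
\|\mu(y')-\mathbb E[k\mid B]\|_\infty\le3/L.
$$

For such a vector, suppose that the event $A=\{\ell_\theta(y')<0\}$ has probability at least $\eta$. The first property of the obstruction gives

$$
\mathbb E[\ell_\theta(y')\mid A]\ge-3p/L+\delta=0,
$$

which contradicts the definition of $A$. So $y'\in\mathcal S_0$, and (9) follows. In particular, $\mathcal S_0$ is nonempty.

*Adding a subgraph.* Draw $(x,k)$ and let $\mathcal S^+=\mathcal S_0\cup\{y(k)\}$. For this family, the second property gives

$$
\beta_{\rm opt}(\mathcal X)\le F(y(k),x)\le-\frac1p+\frac pL+\delta=-\frac2{3p}.\tag{10}
$$

*Adding inequalities.* Draw independent copies $(a_j,\theta_j)$ of $(a,\theta)$ for $j=1,\dots,N$, and let

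$$
\mathcal S^-=\{y\in\mathcal S_0:\ \ell_{\theta_j}(y)\ge0\text{ for all }j\}.
$$

For this family, the function $F_N=\frac1N\sum_ja_j\ell_{\theta_j}$ belongs to $\mathcal C$. Moreover,

$$
F-F_N=\delta\Delta_0+\sum_{i=1}^p\Delta_i\mu_i,
$$

where $\Delta_0$ and $\Delta_i$ are the differences between the true and empirical means of the affine functions $a$ and $\theta_ia$. At a fixed point of $\mathcal X'$, each difference has expected absolute value at most $N^{-1/2}$. By (8),

$$
\mathbb E\sum_{i=0}^p\|\Delta_i\|\le\frac{(p+1)(n+1)}{\sqrt N}=\frac1{30p}.
$$

By Markov's inequality, this sum is at most $1/(3p)$ with probability at least $9/10$. In that case, if $\mathcal S^-$ is nonempty, (7) and Lemma 1 give

$$
\beta_{\rm id}(\mathcal X')\ge-\frac1{3p}.\tag{11}
$$

*The answers of the solver.* Fix a weight vector, and let $y^*$ be the answer for $\mathcal S_0$. Order $\mathbb R^d$ first by weight and then lexicographically. The points that strictly precede $y^*$ form a convex set disjoint from $\operatorname{conv}\mathcal S_0$. By (9), the vector $y(k)$ lies in this set with probability less than $\eta$. Hence the answer for $\mathcal S^+$ differs from $y^*$ with probability less than $\eta$.

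The answer for $\mathcal S^-$ differs only if $y^*\notin\mathcal S^-$. By the definition of $\mathcal S_0$, this has probability less than $N\eta$. The same bound applies to the probability that $\mathcal S^-$ is empty.

*Conclusion.* Run the algorithm on $\mathcal S_0$, $\mathcal S^+$, and $\mathcal S^-$ with the same random seed and with the cost $F/(2p)$, which is properly normalized. The calls made on $\mathcal S_0$ are independent of the two modifications. So, except with probability at most $(Q+1)(N+1)\eta$, the family $\mathcal S^-$ is nonempty and all three runs coincide.

By (10), a correct output for $\mathcal S^+$ is at most $-1/(3p^2)$. When (11) holds, a correct output for $\mathcal S^-$ is at least $-1/(6p^2)-1/d\ge-1/(4p^2)$. No output is correct for both, and therefore

$$
1\le\tfrac13+\tfrac13+\tfrac1{10}+(Q+1)(N+1)\eta.\qquad∎
$$

### 5.4 From the absence of obstructions to an algorithm

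**Proposition 2 (Upper bound).** *Let $p=48d(d+1)^2(n+1)$. A deterministic algorithm achieves (6) with $\operatorname{poly}(n,d)\,h_p(\mathcal X)$ calls.*

*Proof.* Put $\varepsilon=1/(2d)$. For a threshold $|t|\le d+1$, we show how to establish one of the two statements

$$
\beta_{\rm opt}>t-\varepsilon\qquad\text{or}\qquad\beta_{\rm id}\le t.\tag{12}
$$

We do this for all multiples $t$ of $\varepsilon$ in this range, recording the first statement, which is trivial, for $t=-d-1$. If $t^*$ is the largest threshold with the first statement, then $\beta_{\rm id}\le t^*+\varepsilon$. Hence $\beta=t^*-\varepsilon$ satisfies (6).

*Coordinates.* We first find affinely independent points $y^1,\dots,y^m\in\mathcal S$ that span the affine hull of $\mathcal S$. To do so, we repeatedly minimize and maximize along a basis of the directions orthogonal to the current hull.

Let $k(y)$ denote the barycentric coordinates with respect to these points. With $2m$ calls we test whether some $y\in\mathcal S$ has $|k_i(y)|>2$, and if so we replace $y^i$ with $y$. Each replacement more than doubles the volume of the simplex. The Gram determinant of the vectors $y^i-y^1$, $i\geq2$, is a positive integer at most $d^d$, so there are $O(d\log d)$ replacements. At the end, $k(y)\in[-2,2]^m$ for all $y\in\mathcal S$.

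*Candidates and certificates.* A *candidate* is a binary vector $y$ in the affine hull of $\mathcal S$ such that $k(y)\in[-2,2]^m$ and $F(y,x(y))\le t-\varepsilon$ for some $x(y)\in\mathcal X$, which we fix. If $\beta_{\rm opt}\le t-\varepsilon$, some candidate belongs to $\mathcal S$.

Set

$$
\Gamma=2(d+1)^2(n+1),\qquad\delta=\frac{\varepsilon}{6\Gamma}=\frac2p,\qquad J=(d+1)(n+1)+1.
$$

A *certificate* is a list of $J$ vectors in $[0,1]^m$, with entries that are multiples of $\delta/(2m)$, that has the following property. Some random pair $(a,\theta)$, with $a\in\mathcal A$ and $\theta$ in the list, satisfies

$$
\mathbb E[a(x(y))\,\theta^\top k(y)]\le-5\delta\qquad\text{for every candidate }y.\tag{13}
$$

We fix one such random pair for each certificate. A certificate is *valid* if all its vectors satisfy $\theta^\top k(y)\ge-\delta$ on $\mathcal S$. There are at most $2^{\operatorname{poly}(n,d)}$ candidates and certificates, and listing them requires no further calls.

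We claim that a valid certificate exists if $\beta_{\rm id}>t$. By Lemma 1 and Carathéodory's theorem, for $x\in\mathcal X$ and $y$ in the affine hull of $\mathcal S$,

$$
F(y,x)-t=\sum_j\lambda_j\,a_j(x)\,\theta_j^\top k(y).
$$

Here the sum has fewer than $J$ terms, $\lambda_j\ge0$, $a_j\in\mathcal A$, and $\theta_j^\top k\ge0$ on $\mathcal S$. Evaluating the last inequality at the points $y^i$ shows that $\theta_j\ge0$. After dropping vanishing terms, we may assume that $\|a_j\|=1$ and that the entries of $\theta_j$ sum to one.

Summing the identity over all pairs $(y^i,x^l)$ and using (8) gives $\sum_j\lambda_j\le\Gamma$. Choose $(a_j,\theta_j)$ with probability $\lambda_j/\Gamma$, and $(0,0)$ with the remaining probability. The expectation in (13) is then at most $-\varepsilon/\Gamma=-6\delta$. Rounding the vectors $\theta_j$ to the grid changes $\theta_j^\top k$ by at most $\delta$ on $[-2,2]^m$. This proves the claim.

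*Elimination.* We now discard candidates that are not in $\mathcal S$ and certificates that are not valid. Suppose that some of each remain. Draw a remaining candidate $y$ uniformly. Independently, draw a remaining certificate uniformly, and then draw its pair $(a,\theta)$. Consider the pairs

$$
\big(x(y),\ k(y)/2\big),\qquad\big(a,\ (\theta+3\delta\mathbf 1)/2\big),
$$

padded with zeros to dimension $p$. Since $\mathbf 1^\top k(y)=1$, inequality (13) shows that they have the second property in Definition 1, as $(-5\delta+3\delta)/4=-1/p$.

For $\eta=1/(2h_p(\mathcal X))$, they cannot also have the first property. So there are events $A$ and $B$, of probability at least $\eta$, such that the vector $\bar\theta=\mathbb E[\theta\mid A]$ satisfies

$$
\bar\theta^\top\mathbb E[k(y)\mid B]<-3\delta.
$$

Call the solver to find a minimizer $y^*$ of $\bar\theta^\top k(y)$ over $\mathcal S$. All the inner products below are at least $-2m$.

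- If $\bar\theta^\top k(y^*)\ge-2\delta$, discard the candidates with $\bar\theta^\top k(y)<-2\delta$. They are not in $\mathcal S$, and their probability conditional on $B$ is at least $\delta/(2m)$.
- Otherwise, discard the certificates that contain a vector with $\theta^\top k(y^*)<-\delta$. They are not valid, and conditional on $A$ such a vector is drawn with probability at least $\delta/(2m)$.

Each call removes at least a fraction $\eta\delta/(2m)$ of one of the two lists. One list is therefore empty after $\operatorname{poly}(n,d)/\eta$ calls. If no candidate remains, the first statement in (12) holds. If no certificate remains, the second holds. ∎

### 5.5 General graphs

Stars are the hardest problems without edge constraints.

**Corollary 2 (General graphs).** *Consider GCS problems without edge constraints in which each vertex and edge cost has absolute value at most one on its set. A number $\beta$ with $\beta_{\rm id}-\varepsilon\le\beta\le\beta_{\rm opt}$ can be found with $q\max_vh_q(\mathcal X_v)$ calls, where $q$ is polynomial in the graph size, the dimensions, and $1/\varepsilon$.*

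*Proof.* Regard the problem as a star problem over $\mathcal X=\prod_v\mathcal X_v$, with one star edge for each element of $\mathcal V\cup\mathcal E$. Add unused edges until $d\ge1/\varepsilon$. The optimal value is unchanged. The ideal bound does not decrease, since a feasible functional $\Lambda$ for the star gives a feasible point of (2) with $z_v=\Lambda(y_vx_v)$ and $z_v^e=\Lambda(y_ex_v)$.

By Proposition 2, it suffices to show that $h_p(\mathcal X)\le m\max_vh_{mp}(\mathcal X_v)$, where $m=|\mathcal V|$. Take a $(p,\eta)$-obstruction for $\mathcal X$. We may assume that $m\eta\le1$. Each function $a$ splits as $\sum_va_v(x_v)$, where $a_v$ maps $\mathcal X_v$ into $[0,1]$. For every $(x,k)$, some vertex then has

$$
\mathbb E_{a,\theta}[a_v(x_v)\,\theta^\top k]\le-\frac1{mp}.
$$

One vertex $v$ has this property with probability at least $1/m$. Conditioning $(x,k)$ on this event gives an $(mp,m\eta)$-obstruction for $\mathcal X_v$. ∎

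## 6 Semidefinite sets

Let $\mathcal D_n$ be the set of real positive semidefinite matrices of order $n$ and unit trace. We view it as a subset of $\mathbb R^{n^2}$.

### 6.1 An exponential lower bound

The obstruction rests on the following fact, proved in Appendix A.

**Lemma 2 (Inner products on large sets).** *There is a constant $c>0$ such that the following holds for all large $n$. Let $u$ be a standard Gaussian vector in $\mathbb R^n$ and $\xi$ an independent uniform unit vector. Condition each of them on its own event of probability at least $e^{-cn}$. Then*

$$
\mathbb E\big[((u^\top\xi)^2-5)^2\big]\ge12.
$$

**Theorem 4 (Semidefinite lower bound).** *For $d=12n^{12}$, we have $Q_d(\mathcal D_n)\ge2^{\Omega(n)}$.*

*Proof.* Let $\xi$ be a uniform unit vector, and let $u$ be an independent standard Gaussian vector conditioned on $\|u\|_2^2\le2n$. This event has probability $1-o(1)$. With $M=(2n+5)^2+12$, define

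$$
x=\xi\xi^\top,\qquad k=x\otimes x,
$$

$$
a(X)=\frac{u^\top Xu}{2n},\qquad\theta=\frac{(uu^\top-5I)\otimes(uu^\top-5I)-12\,I\otimes I}{M}.
$$

Then $a\in\mathcal A$, and $k,\theta\in[-1,1]^p$ for $p=n^4$. Writing $g=u^\top\xi$, we have

$$
a(x)=\frac{g^2}{2n},\qquad\theta^\top k=\frac{(g^2-5)^2-12}{M}.
$$

By Lemma 2, the first property of an obstruction holds with $\eta=2e^{-cn}$ for large $n$.

For the second property, fix $\xi$. Without the conditioning on $\|u\|_2$, the variable $g$ is standard Gaussian, and

$$
\mathbb E\big[g^2((g^2-5)^2-12)\big]=\mathbb E[g^6-10g^4+13g^2]=15-30+13=-2.
$$

By the Cauchy–Schwarz inequality, the conditioning changes this value by $o(1)$, uniformly in $\xi$. Hence $\mathbb E_{a,\theta}[a(x)\theta^\top k]\le-1/(2nM)\le-1/p$ for large $n$. Proposition 1 completes the proof. ∎

The exponent is optimal up to a logarithm. The minimum over $\mathcal D_n$ is attained at a matrix $\xi\xi^\top$, and $F(y,\xi\xi^\top)$ is $2(d+1)$-Lipschitz in the unit vector $\xi$. One call for each point of a net of the sphere thus determines $\beta_{\rm opt}$ itself within $1/d$, using $2^{O(n\log d)}$ calls.

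**Remark 1.** Both kinds of hard instance have short proofs. For $\mathcal S^+$, one call verifies that the hidden subgraph is admissible. For $\mathcal S^-$, polynomially many calls verify the hidden inequalities, and tailoring with them and the variable bounds proves (11). The difficulty lies entirely in finding one of these two proofs.

### 6.2 Dilated sets

Corollary 1 allows a small enlargement of the sets. For $\mathcal D_n$, even a very large one does not help. For $1\le\lambda\le n$, let

$$
\mathcal D_n^\lambda=I/n+\lambda(\mathcal D_n-I/n).
$$

**Theorem 5 (Threshold for dilation).** *Let $n\ge4$ and $d=12n^6$. Returning, with probability at least $2/3$, a number $\beta$ with*

$$
\beta_{\rm id}(\mathcal D_n^\lambda)-1/d\le\beta\le\beta_{\rm opt}(\mathcal D_n)
$$

*for all star problems with $d$ edges requires at least $\exp\big(\tfrac14\sqrt{n/\lambda}\big)/\operatorname{poly}(n)-1$ calls. For $\lambda=n$ and rational costs, the task can be solved in polynomial time.*

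*Proof.* Put $\tau=\frac14\sqrt{n/\lambda}$. We may assume $\tau\ge1$, since otherwise the lower bound is vacuous. Let $u$ and $\xi$ be independent and uniform in $\{-1,1\}^n$, and define

$$
x=\frac{\xi\xi^\top}{n},\qquad k=\xi\xi^\top,\qquad a(X)=\frac{u^\top Xu+\lambda-1}{\lambda n},\qquad\theta=\Big(1+\frac1\lambda\Big)I-uu^\top.
$$

The point $x$ lies in $\mathcal D_n$, the function $a$ maps $\mathcal D_n^\lambda$ into $[0,1]$, and the entries of $k$ and $\theta$ lie in $[-1,1]$.

For fixed $\xi$, the variable $\rho=(u^\top\xi)^2/n-1$ has mean zero and variance $2-2/n$. Therefore

$$
\mathbb E_{a,\theta}[a(x)\theta^\top k]=\frac1\lambda\,\mathbb E\Big[(\rho+\lambda)\Big(\frac1\lambda-\rho\Big)\Big]=\frac{2/n-1}{\lambda}\le-\frac1{n^2}.
$$

The level-two inequality [22, Section 9.5] states that an event $A$ of probability $\alpha\le1/e$ satisfies

$$
\sum_{i<j}\mathbb E[u_iu_j\mid A]^2\le\big(e\ln(1/\alpha)\big)^2.
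$$

For $\alpha>1/e$, Parseval's identity bounds the sum by $e$. Thus, for events $A$ and $B$ of probability at least $e^{-\tau}$,

$$
\mathbb E[\theta\mid A]^\top\mathbb E[k\mid B]=\frac n\lambda-2\sum_{i<j}\mathbb E[u_iu_j\mid A]\,\mathbb E[\xi_i\xi_j\mid B]\ge\frac n\lambda-2e^2\tau^2\ge0.
$$

We have an $(n^2,e^{-\tau})$-obstruction for $\mathcal D_n^\lambda$, and Proposition 1 gives the lower bound.

For the last claim, work among the symmetric matrices of unit trace, with Frobenius balls centered at $I/n$. The set $\mathcal D_n$ contains the ball of radius $1/\sqrt{n(n-1)}$ and lies in the ball of radius one. Hence $\mathcal D_n^n$ contains the ball of radius $1+1/(2n)$. It suffices to apply Corollary 1 to the ball of radius one with $\varepsilon=1/(2n)$. ∎

In terms of dilation, no algorithm with polynomially many calls improves on replacing the semidefinite constraint with a ball by more than a factor $O(\log^2n)$.

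## 7 Conclusions and future works

When the graph problem has an efficient solver, the projection is not what limits tailoring. For second-order-cone sets, one can reach the ideal bound, up to any tolerance on the sets, without computing the projection. For semidefinite sets, no method that treats the solver as a black box can do so efficiently. Without edge constraints, Theorem 3 decides between these two behaviors for every convex set.

Our hard families are built for the purpose, and we do not know whether Theorem 4 extends to a structured class such as matroids. We also do not know whether $h_p$ can be polynomial for sets that have no small linear approximation. Finally, the algorithm of Proposition 2 is efficient only in its number of calls, and that of Theorem 2 uses the ellipsoid method. Whether constraint (5) is useful inside branch and bound remains to be tested.

## Appendix A: Proof of Lemma 2

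Let $Z$ be a standard Gaussian variable. For every real $s$,

$$
\mathbb E\big[((s+Z)^2-5)^2\big]=(s^2-2)^2+14.
$$

Define the bounded Lipschitz function $\phi(t)=\min\{(t^2-5)^2,R\}$. For a large enough constant $R$, we have $\mathbb E\phi(s+Z)\ge13.5$ for all $s$. For $|s|\le5$, this follows from Dini's theorem. For $|s|\ge5$, it follows because $|s+Z|\ge5$ with probability at least $1/2$. Since $\phi$ is Lipschitz, there is a constant $0<\gamma<1/2$ such that

$$
\mathbb E\phi(s+\alpha Z)\ge13\qquad\text{for all }s\in\mathbb R\text{ and }\sqrt{1-2\gamma}\le\alpha\le1.\tag{14}
$$

Let $m=\lfloor\gamma n\rfloor$. Draw independent copies $\xi_1,\dots,\xi_m$ of the conditioned vector $\xi$. They are almost surely linearly independent. Let $e_1,\dots,e_m$ be their Gram–Schmidt orthonormalization, and put $\alpha_i=e_i^\top\xi_i>0$.

The number $1-\alpha_i^2$ is the squared length of the projection of $\xi_i$ onto a subspace that is independent of $\xi_i$ and has dimension less than $m$. For a uniform unit vector, this squared length exceeds $2m/n$ with probability at most $(2/e)^{m/2}$ [23, Lemma 2.2]. Conditioning multiplies probabilities by at most $e^{cn}$, so

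$$
\mathbb P(\alpha_i^2<1-2\gamma)\le e^{cn}(2/e)^{m/2}.\tag{15}
$$

Now fix $\xi_1,\dots,\xi_m$ and let $Z_i=e_i^\top u$. The conditioned vector $u$ has relative entropy at most $cn$ with respect to the standard Gaussian law. The same is therefore true of $(Z_1,\dots,Z_m)$. Let $\kappa_i$ be the total variation distance between the law of $Z$ and the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. The chain rule, Pinsker's inequality, and Jensen's inequality give

$$
\frac1m\sum_{i=1}^m\mathbb E\kappa_i\le\sqrt{\frac{cn}{2m}}.\tag{16}
$$

Given $Z_1,\dots,Z_{i-1}$, we have $u^\top\xi_i=s+\alpha_iZ_i$ for a fixed number $s$. If $\alpha_i^2\ge1-2\gamma$, then by (14) the conditional mean of $\phi(u^\top\xi_i)$ is at least $13-R\kappa_i$. In all cases it is nonnegative. Averaging and using (15) and (16), we obtain

$$
\mathbb E\big[((u^\top\xi)^2-5)^2\big]\ge\frac1m\sum_{i=1}^m\mathbb E\phi(u^\top\xi_i)\ge13\Big(1-e^{cn}(2/e)^{m/2}\Big)-R\sqrt{\frac{cn}{2m}}.
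$$

For a small enough constant $c$ and all large $n$, the right-hand side is at least $12$. ∎
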